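# Solving imperfect-information games deterministically in almost-linear time with nested discounted regret minimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imperfect-information game; Nash equilibrium; Regret minimization; Almost-linear time

## Abstract

Counterfactual regret minimization (CFR) is the standard approach to two-player zero-sum games with hidden information, but its guarantees weaken quickly as games grow. Li et al. proved that their learned variant DCFR+ has error $O(\Delta|\mathcal I|\sqrt{|\mathcal A|/T})$ after $T$ iterations, where $\Delta$ is the payoff range, $|\mathcal I|$ the number of information sets, and $|\mathcal A|$ the number of actions. Optimistic methods attain the rate $1/T$, but their worst-case bounds remain linear in $|\mathcal I|$. We give two deterministic algorithms that overcome this dependence. The first costs one tree traversal per iteration and has error at most $12\Delta\sqrt{|\mathcal I|}\ln(2|\mathcal I||\mathcal A|)/T$. The second nests discounted updates on several time scales and has error at most $\Delta/T$, at almost the same cost per iteration. Hence an $\epsilon$-Nash equilibrium of any two-player zero-sum perfect-recall game with $|\mathcal H|$ histories can be computed deterministically in $(|\mathcal H|\Delta/\epsilon)^{1+o(1)}$ operations, whatever its depth.

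## 1. Introduction

Many strategic interactions require acting without knowing what an opponent has seen. When two players have opposite interests, a Nash equilibrium protects each of them against every opponent. Large games of this kind are usually solved by CFR [2] or a descendant such as CFR+ [3] or DCFR [4].

Li et al. [1] searched over such algorithms automatically and found DCFR+. Their Theorem 1 bounds its equilibrium error after $T$ iterations by

$$5|\mathcal I|\Delta\Big((\sqrt{|\mathcal A|}+1.5)\sqrt T+1.5\sqrt{|\mathcal A|}(\ln T+1)\Big)\Big/T .$$

This bound decays only as $T^{-1/2}$. It also charges for the size of the game twice: each iteration visits the whole tree, and the number of iterations grows with $|\mathcal I|$.

Optimistic methods repair the first weakness. The best explicit general bound that we know in the literature is $O(\Delta\ln|\mathcal V|/T)$, where $|\mathcal V|$ counts reduced pure strategies [13,14]. However, $\ln|\mathcal V|$ can be linear in the size of the game, which makes the time bound quadratic. Trajectory sampling avoids the double charge [17,18], but it is randomized and needs a number of samples proportional to $1/\epsilon^2$.

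We remove the double charge, up to a subpolynomial factor, while keeping both the rate $1/T$ and a deterministic guarantee. The main observation is that only a few terminal histories can force a small step size at any given profile. Under a suitable weighting, $O(\tau|\mathcal H|)$ of them require a step smaller than $\tau$. These can be revisited often and the others rarely. We make three contributions:

- We propose Tempered CFR (TCFR), which has the iteration cost of DCFR+ and converges at rate $1/T$ with square-root dependence on $|\mathcal I|$.
- We split the counterfactual payoffs of any game into a slowly varying part and a sparse part, and show how to evaluate the sparse part without a traversal.
- We propose Nested Discounted CFR (NDCFR), which applies this split recursively and runs in almost-linear time. This is our main result.

Both algorithms use new update rules. We do not claim a faster rate for the DCFR+ rule itself.

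## 2. Preliminary

This section fixes the notation, the error measure, and the link between regrets and payoff vectors.

### 2.1. Notations

The game is a finite two-player zero-sum tree with perfect recall, given explicitly. It has **histories** $\mathcal H$ and **terminal histories**, or leaves, $\mathcal Z$. Each player has at most $|\mathcal I|\ge1$ **information sets**, each with at most $|\mathcal A|$ actions. The **payoff range** is $\Delta>0$. We shift and rescale the utilities so that $u_2=-u_1$ and $|u_i|\le1$. Error bounds are multiplied by $\Delta/2$ to return to the original units.

A **sequence** is a pair $s=(I,a)$, also written $Ia$. Player $i$'s sequences form $S_i$, and $S=S_1\cup S_2$. Let $s_i(h)$ be the last sequence of player $i$ in $h$, or $\emptyset$ if there is none. By perfect recall, all histories in an information set $I$ of player $i$ share the same $s_i(h)$, called the **parent** $p(I)$. Put $\mathrm{ch}(s)=\{I:p(I)=s\}$. The information sets thus form a forest whose roots have parent $\emptyset$.

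We represent a profile in **sequence form** [9]: $x_s$ is the product of the owner's action probabilities up to and including $s$. With $x_\emptyset=1$ and $x_I=x_{p(I)}$, the profiles form

$$\mathcal X=\Big\{x\in\mathbb R^S_{\ge0}:\ \sum_a x_{Ia}=x_I\text{ for all }I\Big\}.$$

Averaging in $\mathcal X$ is the usual reach-weighted averaging of CFR. Write $x_i(h)=x_{s_i(h)}$, and let $\pi_c(h)$ be chance's contribution to the reach probability. For $x\in\mathcal X$ and $s\in S_i$,

$$\sum_{z}\pi_c(z)x_1(z)x_2(z)=1,\qquad \sum_{z:\,s_i(z)=s}\pi_c(z)x_{-i}(z)\le1. \tag{1}$$

The inequality follows from the equality by giving player $i$ a pure strategy that plays $s$.

Running times count memory accesses and exact real operations, including $\exp$ and $\ln$.

### 2.2. Best response and Nash equilibrium

Define the **payoff vector** by

$$F(x)_s=\sum_{z:\,s_i(z)=s}\pi_c(z)u_i(z)x_{-i}(z),\qquad s\in S_i .$$

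Because the game is zero-sum,

$$\langle F(x),y-x\rangle=u_1(y_1,x_2)+u_2(x_1,y_2),\qquad \langle F(x)-F(y),x-y\rangle=0 .$$

The quantity $\mathrm{gap}(x)=\max_{y\in\mathcal X}\langle F(x),y-x\rangle$ is the sum of the players' exploitabilities. A profile with gap at most $\epsilon$ is therefore an **$\epsilon$-Nash equilibrium**. Since $\langle F(x),y-x\rangle$ is affine in $x$, the average $\bar x$ of $x^1,\dots,x^T$ satisfies

$$\mathrm{gap}(\bar x)=\frac1T\max_{y\in\mathcal X}\sum_{t=1}^T\langle F(x^t),y-x^t\rangle. \tag{2}$$

### 2.3. Counterfactual regret minimization

For a profile $x$ with action probabilities $\sigma$, the **counterfactual values** satisfy $v(I,a)=F(x)_{Ia}+\sum_{J\in\mathrm{ch}(Ia)}v(J)$ and $v(I)=\sum_a\sigma(I,a)v(I,a)$. The **instantaneous regret** is $r(x)_{Ia}=v(I,a)-v(I)$. Telescoping over the forest gives

$$\langle r(x),y\rangle=\langle F(x),y\rangle-\sum_{I\text{ root}}v(I)\qquad(y\in\mathcal X). \tag{3}$$

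## 3. Designing CFR algorithms for large games

We first describe the rule that turns regrets into strategies. We then build TCFR and NDCFR on it.

### 3.1. The common framework

Fix a positive **base profile** $x^\circ$ with action probabilities $\sigma^\circ$, and **temperatures** $\theta_I>0$. Given $G\in\mathbb R^S$, compute from the bottom up

$$\begin{aligned}
Q(I,a)&=G_{Ia}+\sum_{J\in\mathrm{ch}(Ia)}V(J),\\
V(I)&=\theta_I\ln\sum_a\sigma^\circ(I,a)e^{Q(I,a)/\theta_I},\\
\sigma(I,a)&=\sigma^\circ(I,a)e^{(Q(I,a)-V(I))/\theta_I}.
\end{aligned} \tag{4}$$

Let $X(G)$ be the sequence form of $\sigma$. This is the dilated entropy update [10,11]. Our temperatures are derived from positive **weights** $b_s$ through

$$W_I=\max_a\Big(b_{Ia}+\sum_{J\in\mathrm{ch}(Ia)}W_J\Big). \tag{5}$$

The weights use a version of the **balanced profile** of [16–18]. Given positive masses $\nu_s$, put $\mu(s)=\nu_s+\sum_{J\in\mathrm{ch}(s)}\mu(J)$ and $\mu(I)=\sum_a\mu(Ia)$. The profile $x^\nu$ plays $a$ at $I$ with probability $\mu(Ia)/\mu(I)$.

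### 3.2. Tempered CFR

Call $s$ **final** if $\mathrm{ch}(s)$ is empty. Give each nonfinal sequence mass $1$. If an information set has $k$ final sequences, give each of them mass $1/k$.

Let $\mathcal E_j$ consist of the histories that end with a final sequence of player $j$, together with the leaves that contain no final sequence of $j$. For $s\in S_i$ and $j=-i$, define

$$q_s=\sum_{h\in\mathcal E_j:\,s_i(h)=s}\pi_c(h)x^\nu_j(h),\qquad b_s=\gamma q_s+\frac{\nu_s}{\gamma x^\nu_s},\qquad \gamma=\sqrt{2|\mathcal I|}. \tag{6}$$

TCFR uses $\theta=W$ and $x^\circ=x^\nu$. It starts from $x^0=x^\circ$ and iterates

$$R^t=\sum_{l=1}^t r(x^l),\qquad x^{t+1}=X\Big(\tfrac14\big(R^t+r(x^t)\big)\Big),\qquad t\ge0. \tag{7}$$

Its output is the average of $x^1,\dots,x^T$.

### 3.3. Nested Discounted CFR

**Preprocessing.** Replace every move with more than two actions by a binary tree of moves, using the same tree throughout an information set. Add a one-action move for each player at the root. This preserves perfect recall, strategies and payoffs, and increases the size by a constant factor. In this subsection and Appendix B, $\mathcal H$ refers to the new game, and $n=6|\mathcal H|\ge18$. For $s\in S_i$, put

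$$\nu_s=1+|\{z:s_i(z)=s\}|,\qquad b_s=\frac{\nu_s}{n\,x^\nu_s}. \tag{8}$$

**Temperatures.** In the forest, link each information set that has children to one child with the most descendants. This divides the forest into **chains**. Let $I_P$ be the top of chain $P$, and set $\theta_I=W_{I_P}$ for all $I\in P$.

A sequence at an information set of $P$ is an **exit** unless it is the parent of the next member of $P$. The base profile plays each action in proportion to the number of exits of its chain that it equals or leads to. Conditional on $I_P$, all exits of $P$ are then equally likely.

**Splitting the payoffs.** The **load** of a leaf $z$ is the vector $\xi^z(x)\in\mathbb R^2_{\ge0}$ with entries

$$\xi^z_i(x)=n\,\pi_c(z)\,x_i(z)\,x^\nu_{-i}(z).$$

By (1), $\sum_z\xi_i^z(x)=n$. Let $\chi(t)=\min\{1,\max\{0,2-t\}\}$. For a threshold $\Theta>0$, define

$$L_\Theta(x)_s=\sum_{z:\,s_i(z)=s}\chi\big(\|\xi^z(x)\|_\infty/\Theta\big)\,\pi_c(z)u_i(z)x_{-i}(z). \tag{9}$$

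At most $2n/\Theta$ leaves contribute to $F(x)-L_\Theta(x)$, and $L_\Theta=F$ when $\Theta\ge n$.

**Levels.** For a horizon $T$, set

$$\lambda=\ln\ln(nT),\qquad B=\min\big\{n,\lceil e^{\sqrt{\lambda\ln n}}\rceil\big\}.$$

For $k\ge1$, set

$$\tau_k=\frac{(\log_2n)^2}{B^{k-1}},\qquad \Theta_k=\frac1{160\,\tau_k},\qquad \varepsilon_k=\frac{n^{-7k}}T .$$

Let $K$ be the first level with $\Theta_K\ge n$, and let $N=4B\lceil\ln(1/\varepsilon_K)\rceil$. Note that $2\le B\le n$ and $\tau_k\le n$. Finally, put

$$F_0=F,\qquad F_k=F-L_{\Theta_k}\ \ (k\ge1),\qquad M_k=F_k-F_{k+1}.$$

In particular $F_K=0$.

**Algorithm 1: $\mathrm{Solve}(k,G)$.**

1. If $k=K$, return $0$.
2. Set $(\rho,N')=(1,T)$ if $k=0$, and $(\rho,N')=(1-1/B,\,N)$ otherwise.
3. Set $U^0=0$ and $x^{-1}=x^0=X(G)$.
4. For $j=0,\dots,N'-1$, compute

$$\begin{aligned}
\delta^j&=\tau_{k+1}\big(M_k(x^j)-M_k(x^{j-1})\big),\\
Y&=\rho\,(U^j+\delta^j)+\tau_{k+1}M_k(x^j),\\
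U^{j+1}&=Y+\mathrm{Solve}(k+1,G+Y),\\
x^{j+1}&=X(G+U^{j+1}).
\end{aligned}$$

5. Return $U^{N'}$.

Each pass corrects the previous prediction, discounts the accumulated payoffs by $\rho$, and predicts $M_k$. It leaves the faster part $F_{k+1}$ to the next level.

NDCFR runs $\mathrm{Solve}(0,0)$ and outputs the average of that call's profiles $x^1,\dots,x^T$. One **iteration** is one pass at level $0$, including all its recursive calls.

## 4. Results and analysis

### 4.1. Convergence analysis of TCFR

**Theorem 1.** *In every two-player zero-sum game with perfect recall and for every $T\ge1$, the output of TCFR after $T$ iterations is an $\epsilon$-Nash equilibrium with*

$$\epsilon=\frac{12\,\Delta\sqrt{|\mathcal I|}\,\ln(2|\mathcal I||\mathcal A|)}{T}.$$

*The setup and each iteration take $O(|\mathcal H|)$ time.*

Each leaf couples one sequence of each player, so a large weight for one player can compensate for a small weight for the other. The two terms of (6) contribute at most $\gamma$ and $2|\mathcal I|/\gamma$ to the bound for each player. Balancing them gives the square root. Appendix A has the proof.

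For example, take $|\mathcal I|=10^4$, $|\mathcal A|=4$ and $\epsilon=\Delta/100$. The bound of [1] requires more than $3\times10^{14}$ iterations, while Theorem 1 requires fewer than $1.4\times10^6$.

### 4.2. Convergence analysis of NDCFR

**Theorem 2.** *In every two-player zero-sum game with perfect recall and for every $T\ge1$, the output of NDCFR with horizon $T$ is a $(\Delta/T)$-Nash equilibrium. The algorithm is deterministic. The setup and each iteration take time*

$$|\mathcal H|\cdot\exp\Big(O\big(\sqrt{\lambda\ln|\mathcal H|}+\lambda\big)\Big),\qquad \lambda=O\big(\ln\ln(16|\mathcal H|T)\big),$$

*with absolute implied constants. In particular, for $0<\epsilon\le\Delta$, it finds an $\epsilon$-Nash equilibrium in time $(|\mathcal H|\Delta/\epsilon)^{1+o(1)}$.*

When $\Delta/\epsilon$ is at most polynomial in $|\mathcal H|$, the time is $|\mathcal H|^{1+o(1)}\Delta/\epsilon$.

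The proof, in Appendix B, shows that a call at level $k\ge1$ solves $U=\tau_kF_k(X(G+U))$ to high accuracy. Descending one level multiplies the number of calls by $N$ and divides the bound on the number of relevant leaves by $B$. These effects cancel up to the logarithmic factor $N/B$.

### 4.3. Comparison with existing guarantees

**Table 1.** Deterministic guarantees, omitting constant factors. The last row assumes that $\Delta/\epsilon$ is at most polynomial in $\lvert\mathcal H\rvert$.

| Algorithm | Error after $T$ iterations | Worst-case time bound for error $\epsilon$ |
|---|---|---|
| DCFR+ [1] | $\Delta\lvert\mathcal I\rvert\sqrt{\lvert\mathcal A\rvert/T}$ | $\lvert\mathcal H\rvert\,\lvert\mathcal I\rvert^2\lvert\mathcal A\rvert\,(\Delta/\epsilon)^2$ |
| Optimistic weight-one dilated entropy [13,14] | $\Delta\ln\lvert\mathcal V\rvert/T$ | $\lvert\mathcal H\rvert\,\lvert\mathcal I\rvert\ln\lvert\mathcal A\rvert\cdot\Delta/\epsilon$ |
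| TCFR | $\Delta\sqrt{\lvert\mathcal I\rvert}\ln(2\lvert\mathcal I\rvert\lvert\mathcal A\rvert)/T$ | $\lvert\mathcal H\rvert\sqrt{\lvert\mathcal I\rvert}\ln(2\lvert\mathcal I\rvert\lvert\mathcal A\rvert)\cdot\Delta/\epsilon$ |
| NDCFR | $\Delta/T$ | $\lvert\mathcal H\rvert^{1+o(1)}\,\Delta/\epsilon$ |

Simple games already have $\ln|\mathcal V|=\Omega(|\mathcal H|)$ for both players. Let chance select a leader, who publicly chooses one of $m$ actions, after which the other player chooses one of two replies. Then $|\mathcal H|=O(m)$ and each player has at least $2^m$ reduced strategies. On games where $\ln|\mathcal V|$ is very small, the bound of [13,14] can still be better than ours.

The exponent of $|\mathcal H|$ in Theorem 2 is optimal. Let chance announce one of $m$ equally likely states. In each state, player 1 has two actions, one paying $1$ and the other $0$. If a deterministic algorithm leaves more than half of the states unread, their payoffs can be chosen so that it loses at least $1/2$ in each. Thus error $\Delta/4$ requires $\Omega(|\mathcal H|)$ time.

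## 5. Related work

### 5.1. Counterfactual regret minimization

Xu et al. [5] extend the analysis of DCFR+ to other weightings and add predictions. Recent variants of regret matching reach the rate $1/T$ with game-dependent constants [6–8]. The extensive-form result of [6] assumes a fully mixed equilibrium. Lazy-CFR [19] introduced the idea of postponing updates at rarely reached information sets, with a rate of $T^{-1/2}$. It is the closest predecessor of NDCFR within the CFR family.

### 5.2. First-order and sampling methods

Dilated regularizers are due to Hoda et al. [10], and their optimistic local form appears in [11]. The identity between dilated and weighted entropy in Lemma 2 is used in [12,18].

The closest guarantees to ours are those of Farina et al. [13] and Fan et al. [14]. The dependence on $\ln|\mathcal V|$ is optimal for regret against an adversary [14,15]. This does not conflict with our theorems, which control both players and use both players' trees.

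Balanced profiles were developed for sampling [16–18], and Lemma 3 is their standard property. For matrix games, randomized variance reduction [20] gives time bounds that we do not improve.

### 5.3. Multiple time scales

Lemma 4 adapts the analysis of optimistic and extrapolated updates [21–23]. Our regularity condition is a form of relative Lipschitzness [24]. Sliding methods evaluate given summands of an operator at different frequencies [25,26], and molecular dynamics separates fast and slow forces by cutoff functions [27]. Our data structure uses heavy paths [28] and dynamic expression trees [29]. The new ingredients are the weights (6), the split (9), and a recursion whose inner updates all stay sparse.

## 6. Conclusion and future work

We have improved the guarantee of [1] to $\tilde O(\Delta\sqrt{|\mathcal I|}/T)$ at the same iteration cost, and to $\Delta/T$ at almost the same cost. The results are theoretical. We have not run experiments or analyzed bit complexity, and the overhead of NDCFR is large at practical sizes. It remains open whether this overhead can be made polylogarithmic while keeping the algorithm deterministic.

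## Appendix A. Proof of Theorem 1

Lemmas 1–4 hold for any positive weights and masses, and serve both theorems. We use the following notation.

- For $x,y\in\mathcal X$ with $x$ positive, $D(y,x)=\sum_I\theta_I\sum_ay_{Ia}\ln\frac{y_{Ia}/y_I}{x_{Ia}/x_I}$. Terms with $y_{Ia}=0$ vanish. Each inner sum is nonnegative, and $D(y,x)=0$ only if $y=x$.
- $d^2(x,y)=\sum_sb_s(\sqrt{x_s}-\sqrt{y_s})^2$. The function $d$ is a metric.
- $\omega=\max_{y\in\mathcal X}\langle b,y\rangle$.
- $\Psi(G)=\sum_{I\text{ root}}V(I)$, with $V$ from (4).
- A map $M:\mathcal X\to\mathbb R^S$ is **$c$-regular** if, for all $x,x',y\in\mathcal X$,

$$|\langle M(x)-M(x'),y-x\rangle|\le c\big(d^2(x,x')+d^2(x,y)\big).$$

**Lemma 1.** *$X(G)$ is the unique maximizer of $\langle G,y\rangle-D(y,x^\circ)$ over $\mathcal X$, and $X(G)=\nabla\Psi(G)$. If $x=X(G)$ and $x'=X(G')$, then for all $y\in\mathcal X$,*

$$\langle G'-G,x'-y\rangle=D(y,x')-D(y,x)+D(x',x). \tag{A.1}$$

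**Proof.** By (4) and telescoping,

$$D(y,x^\circ)-D(y,X(G))=\sum_{I,a}y_{Ia}\big(Q(I,a)-V(I)\big)=\langle G,y\rangle-\Psi(G).$$

This identifies the maximizer and shows that the maximum is $\Psi(G)$. Thus $X(G)$ is a subgradient of the smooth function $\Psi$, hence its gradient. The same identity shows that $\langle G'-G,y\rangle-D(y,x)+D(y,x')$ does not depend on $y$. Comparing with $y=x'$ gives (A.1). □

**Lemma 2.** *Let $w_{Ia}=W_I-\sum_{J\in\mathrm{ch}(Ia)}W_J$, so that $w\ge b$. For $y\in\mathcal X$ and positive $x\in\mathcal X$:*

1. *$W_Iy_I$ is the sum of $w_sy_s$ over the sequences at $I$ and its descendants, and $\langle w,y\rangle=\omega$.*
2. *If $\theta=W$, then $D(y,x)=\sum_sw_sy_s\ln(y_s/x_s)$.*
3. *If $\theta\ge W$, then $D(y,x)\ge d^2(y,x)$.*

**Proof.** We have $W_Iy_I=\sum_a\big(w_{Ia}y_{Ia}+\sum_{J\in\mathrm{ch}(Ia)}W_Jy_J\big)$, and induction gives the first claim. Hence $\langle w,y\rangle=\sum_{I\text{ root}}W_I$. This equals $\omega$, because (5) is backward induction for maximizing $\langle b,\cdot\rangle$.

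For part 2, write the inner sum at $I$ as $\sum_ay_{Ia}\ln(y_{Ia}/x_{Ia})-y_I\ln(y_I/x_I)$ and collect terms.

For part 3, it suffices to take $\theta=W$. Add $\langle w,x-y\rangle=0$ to the formula in part 2. The inequality $\ln t\ge1-1/t$ at $t=\sqrt{y_s/x_s}$ gives $y_s\ln(y_s/x_s)-y_s+x_s\ge(\sqrt{y_s}-\sqrt{x_s})^2$, which also holds when $y_s=0$. □

**Lemma 3.** *For $y\in\mathcal X$, $\sum_{s\in S_i}\nu_sy_s/x^\nu_s=\sum_{s\in S_i}\nu_s$. Consequently $x^\nu_s\ge\nu_s/\sum_{s'\in S_i}\nu_{s'}$ for $s\in S_i$.*

**Proof.** Since $\mu(Ia)/x^\nu_{Ia}=\mu(I)/x^\nu_I$,

$$\frac{\mu(I)y_I}{x^\nu_I}=\sum_a\Big(\frac{\nu_{Ia}y_{Ia}}{x^\nu_{Ia}}+\sum_{J\in\mathrm{ch}(Ia)}\frac{\mu(J)y_J}{x^\nu_J}\Big).$$

Telescope from player $i$'s roots. For the second claim, choose $y$ with $y_s=1$. □

**Lemma 4.** *Let $\theta\ge W$ and $0<\rho\le1$, and let $M$ be $c$-regular with $c\le\rho/(1+\rho)$. Given vectors $G,U^0,U^1,\dots$, put $x^j=X(G+U^j)$, $x^{-1}=x^0$, and*

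$$\delta^j=M(x^j)-M(x^{j-1}),\qquad g^{j+1}=U^{j+1}+\delta^{j+1}-\rho(U^j+\delta^j).$$

*For $y\in\mathcal X$, define*

$$E_j=D(y,x^j)+\langle\delta^j,x^j-y\rangle+c\,d^2(x^j,x^{j-1}).$$

*Then $E_0=D(y,x^0)$, $E_j\ge(1-c)d^2(y,x^j)$, and*

$$E_{j+1}\le\rho E_j+\big\langle g^{j+1}-(1-\rho)U^{j+1},\,x^{j+1}-y\big\rangle+(1-\rho)D(y,x^{j+1}). \tag{A.2}$$

*In particular, if $\rho=1$, then*

$$\sum_{j=1}^T\langle g^j,y-x^j\rangle\le D(y,x^0). \tag{A.3}$$

**Proof.** The value of $E_0$ follows from $\delta^0=0$. The lower bound on $E_j$ follows from regularity and $D\ge d^2$. Next,

$$\rho(U^{j+1}-U^j)=g^{j+1}-(1-\rho)U^{j+1}-\delta^{j+1}+\rho\delta^j .$$

Take the inner product with $x^{j+1}-y$. By (A.1), the left side becomes

$$\rho\big(D(y,x^{j+1})-D(y,x^j)+D(x^{j+1},x^j)\big).$$

On the right, regularity gives

$$\langle\delta^j,x^{j+1}-y\rangle\le\langle\delta^j,x^j-y\rangle+c\,d^2(x^j,x^{j-1})+c\,d^2(x^{j+1},x^j).$$

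Since $\rho D(x^{j+1},x^j)\ge(\rho c+c)\,d^2(x^{j+1},x^j)$, rearranging proves (A.2). Summing and using $E_T\ge0$ proves (A.3). □

**Lemma 5.** *With the weights (6), $\omega\le4\gamma$ and $F$ is $2$-regular.*

**Proof.** Player $j$ never acts after a final sequence, so no member of $\mathcal E_j$ is a proper prefix of another. Therefore $\sum_{s\in S_i}q_sy_s$ is a sum of probabilities of disjoint events under $(y_i,x_j^\nu)$, and is at most $1$.

Each player has at most $|\mathcal I|$ nonfinal sequences, since they are parents of distinct information sets. Thus $\sum_{s\in S_i}\nu_s\le2|\mathcal I|=\gamma^2$. Lemma 3 now gives $\omega\le4\gamma$.

For regularity, we first show that all $x,x'\in\mathcal X$ satisfy

$$\sum_z\pi_c(z)\,|x_1(z)-x_1'(z)|\,|x_2(z)-x_2'(z)|\le2d^2(x,x'). \tag{A.4}$$

Put $\alpha_s=|\sqrt{x_s}-\sqrt{x'_s}|$, $m=(x+x')/2$ and $\kappa_s=x^\nu_s/\nu_s$. Then $|x_s-x'_s|\le2\alpha_s\sqrt{m_s}$.

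Only leaves at which both players have acted contribute to (A.4). For such a leaf, let $j$ be the player who acted last, and let $i=-j$, $s=s_i(z)$ and $s'=s_j(z)$. By the AM–GM inequality,

$$|x_s-x'_s|\,|x_{s'}-x'_{s'}|\le2\gamma\kappa_{s'}m_{s'}\alpha_s^2+\frac{2m_s}{\gamma\kappa_{s'}}\alpha_{s'}^2 .$$

Multiply by $\pi_c(z)$ and sum. For fixed $s'$, the second terms total at most $2\alpha_{s'}^2/(\gamma\kappa_{s'})$ by (1).

For the first terms, fix $s\in S_i$. We claim that $\sum_z\pi_c(z)\kappa_{s'}m_{s'}\le q_s$, where the sum runs over leaves with $s_i(z)=s$ at which $j$ acted last. There are two cases.

- If $s'$ is nonfinal, then $z\in\mathcal E_j$. Its summand is at most $\pi_c(z)x_j^\nu(z)$, which is its term in $q_s$.
- If $s'=(I,a)$ is final, group the leaves by the history $h\in I$ at which $j$ last acted. Then $s_i(h)=s$. The counted leaves below $ha$ are reached from $ha$ by chance moves alone, so their $\pi_c$ values sum to at most $\pi_c(h)$. All final actions at $I$ have the same probability under $x^\nu$, so $\kappa_{s'}=\sum_{a'\text{ final}}x^\nu_{Ia'}$. Also $\sum_am_{Ia}\le1$. The group therefore contributes at most $\sum_{a'\text{ final}}\pi_c(ha')x^\nu_j(ha')$, which consists of terms of $q_s$.

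No term of $q_s$ is used twice. This proves the claim, and (A.4) follows from (6).

Finally, apply (A.4) to the pair $(y_1,x_2),(x_1,x_2')$ and to the pair $(x_1,y_2),(x_1',x_2)$. These bound the two players' parts of $|\langle F(x)-F(x'),y-x\rangle|$. The bounds add up to $2d^2(x,x')+2d^2(x,y)$. □

**Proof of Theorem 1.** By (3) and Lemma 1, replacing $r$ by $F$ in (7) does not change the profiles. Hence $x^t=X(U^t)$, where $U^0=0$ and

$$U^{t+1}=\tfrac14\Big(\sum_{l=1}^tF(x^l)+F(x^t)\Big).$$

By Lemma 5, Lemma 4 applies with $M=F/4$, $c=1/2$ and $\rho=1$. Here $g^t=F(x^t)/4$.

Lemma 3 gives $x^\circ_s\ge1/(2|\mathcal I||\mathcal A|)$. Lemmas 2 and 5 then give $D(y,x^\circ)\le4\gamma\ln(2|\mathcal I||\mathcal A|)$. By (A.3) and (2), the gap is at most $16\gamma\ln(2|\mathcal I||\mathcal A|)/T$. Multiplying by $\Delta/2$ gives the constant $8\sqrt2<12$.

All quantities in (4)–(7) are computed by a constant number of passes over the game tree and the forest. □

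## Appendix B. Proof of Theorem 2

We use the definitions of Section 3.3 and the following facts.

- $|S|,|\mathcal Z|\le n/6$ and $\sum_s\nu_s\le n$. Lemma 3 therefore gives $\omega\le1$ and $x^\nu_s\ge1/n$.
- $b_s\ge1/n$. Hence $\|\sqrt x-\sqrt y\|_\infty\le\sqrt n\,d(x,y)$, with square roots taken entrywise. By Cauchy–Schwarz, $\|x-y\|_1\le n\,d(x,y)$.
- $W$ decreases down the forest, so $\theta\ge W$.
- A path from a root of the forest meets at most $\log_2n$ chains, since leaving a chain at least halves the size of the subtree.
- $\|F_k(x)\|_\infty\le1$ by (1).

**Lemma 6.** *For all $y\in\mathcal X$, $D(y,x^\circ)\le\tau_1$.*

**Proof.** Let chain $P$ have $m_P\le n$ exits. Their values $y_e$ sum to $y_{I_P}$. The terms of $D$ along $P$ telescope to

$$W_{I_P}\sum_{e\text{ exit of }P}y_e\ln\frac{m_P\,y_e}{y_{I_P}}\le W_{I_P}\,y_{I_P}\ln n .$$

Group the chains by the number of chains above them. Within a group, the tops have disjoint subtrees. Lemma 2 thus bounds the group's sum of $W_{I_P}y_{I_P}$ by $\omega\le1$. There are at most $\log_2n$ groups, and $\log_2n\cdot\ln n\le\tau_1$. □

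**Lemma 7.** *$L_\Theta$ is $20\Theta$-regular, and $\|L_\Theta(x)-L_\Theta(x')\|_\infty\le n^{5/2}d(x,x')$.*

**Proof.** Leaves with $\pi_c(z)=0$ contribute nothing and are omitted. Put

$$f(\xi)=\chi(\|\xi\|_\infty/\Theta)\,\xi,\qquad c_z=\frac1{n^2\pi_c(z)x_1^\nu(z)x_2^\nu(z)} .$$

For each leaf, write $\xi,\xi',\xi''$ for its loads at $x,x',y$. Let $\alpha_z=\|\sqrt\xi-\sqrt{\xi'}\|_\infty$ and $\beta_z=\|\sqrt\xi-\sqrt{\xi''}\|_\infty$. Substitution into (9) gives

$$\langle L_\Theta(x)-L_\Theta(x'),y-x\rangle=\sum_zc_z\sum_{i=1}^2u_i(z)\big(f(\xi)-f(\xi')\big)_{-i}(\xi''-\xi)_i. \tag{B.1}$$

By (8), $b_s$ contains one summand $1/(nx_s^\nu)$ for each leaf with $s_i(z)=s$. Therefore

$$\sum_zc_z\alpha_z^2\le d^2(x,x'),\qquad \sum_zc_z\beta_z^2\le d^2(x,y). \tag{B.2}$$

The entries of $f$ lie in $[0,\Theta]$. Regard $f$ as a function of $a=\sqrt\xi$, and put $t=\|a\|_\infty$. Along a segment of unit $\ell_\infty$ speed, the derivative of each entry is bounded almost everywhere by

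- $2t$ if $t^2<\Theta$;
- $2t(2-t^2/\Theta)+2t^3/\Theta=4t$ if $\Theta\le t^2\le2\Theta$;
- $0$ if $t^2>2\Theta$.

It follows that

$$\|f(\xi)-f(\xi')\|_\infty\le\min\{\Theta,\ 4\sqrt{2\Theta}\,\alpha_z\}. \tag{B.3}$$

If both $\xi$ and $\xi'$ have norm at least $2\Theta$, the left side is zero. Otherwise $\|\sqrt\xi\|_\infty\le\sqrt{2\Theta}+\alpha_z$, so

$$\|\xi''-\xi\|_\infty\le2\sqrt{2\Theta}\,\beta_z+(2\alpha_z\beta_z+\beta_z^2).$$

Multiply the first summand by the second bound in (B.3), and the bracket by the first bound. In either case,

$$\|f(\xi)-f(\xi')\|_\infty\|\xi''-\xi\|_\infty\le\Theta(18\alpha_z\beta_z+\beta_z^2)\le10\Theta(\alpha_z^2+\beta_z^2).$$

Together with (B.1) and (B.2), this proves regularity.

For the second claim we may assume $\Theta\le n$, since otherwise $L_\Theta=L_n$. A leaf contributes $u_i(z)f(\xi)_{-i}/(nx_i^\nu(z))$ to entry $s_i(z)$. The denominator is at least $1$, and $\alpha_z\le n\,d(x,x')$. By (B.3), this contribution changes by at most $6n^{3/2}d(x,x')$. There are at most $n/6$ leaves. □

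Since $20\Theta_k=1/(8\tau_k)$ and $F=L_n$, Lemma 7 has three consequences.

- $\tau_{k+1}M_k$ is $\frac14$-regular for $0\le k<K$, because $M_0=L_{\Theta_1}$ and $M_k=L_{\Theta_{k+1}}-L_{\Theta_k}$ for $k\ge1$.
- $F_k$ and $M_k$ are $n^3$-Lipschitz from $d$ to $\ell_\infty$.
- For $k\ge1$, using $\langle F(x)-F(y),x-y\rangle=0$,

$$\tau_k\langle F_k(x)-F_k(y),x-y\rangle\le\tfrac14d^2(x,y). \tag{B.4}$$

**Lemma 8.** *For $1\le k\le K$ and every $G$, the vector $U=\mathrm{Solve}(k,G)$ satisfies*

$$\|U-\tau_kF_k(X(G+U))\|_\infty\le\varepsilon_k .$$

**Proof.** We use downward induction. The case $k=K$ holds because $F_K=0$. For $k<K$, write $\tau=\tau_k$ and $\varepsilon=\varepsilon_{k+1}$. Then $\rho=1-1/B$ and $\tau_{k+1}=(1-\rho)\tau$.

By the induction hypothesis, the recursive call in pass $j$ returns $\tau_{k+1}F_{k+1}(x^{j+1})+e^{j+1}$ with $\|e^{j+1}\|_\infty\le\varepsilon$. Step 4 of the algorithm therefore gives

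$$U^{j+1}+\delta^{j+1}=\rho(U^j+\delta^j)+\tau_{k+1}F_k(x^{j+1})+e^{j+1}. \tag{B.5}$$

The map $U\mapsto\tau F_k(X(G+U))$ is continuous and sends $[-\tau,\tau]^S$ into itself. By Brouwer's theorem it has a fixed point $U^*$. Put $x^*=X(G+U^*)$ and $d_j=d(x^j,x^*)$.

*Convergence of the profiles.* Apply Lemma 4 with $M=\tau_{k+1}M_k$, $c=1/4$ and $y=x^*$. By (B.5),

$$g^{j+1}-(1-\rho)U^{j+1}=\frac1B\Big(\tau\big(F_k(x^{j+1})-F_k(x^*)\big)-(U^{j+1}-U^*)\Big)+e^{j+1}.$$

By (A.1),

$$\langle U^{j+1}-U^*,x^{j+1}-x^*\rangle=D(x^*,x^{j+1})+D(x^{j+1},x^*).$$

Substitute both into (A.2), and use (B.4) and $D\ge d^2$. This gives

$$E_{j+1}\le\rho E_j-\frac3{4B}d_{j+1}^2+n\varepsilon\,d_{j+1}\le\rho E_j+\frac{Bn^2\varepsilon^2}3 .$$

Also, by (A.1), $E_0=D(x^*,x^0)\le\langle U^*,x^*-x^0\rangle\le n\tau\le n^2$. The choice of $N$ ensures $\rho^{N/2}\le\varepsilon^2$. Hence, for $N/2\le j\le N$,

$$d_j^2\le\tfrac43E_j\le\tfrac43\big(n^2+n^4/3\big)\varepsilon^2\le n^4\varepsilon^2. \tag{B.6}$$

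*Convergence of the returned vector.* Unrolling (B.5) gives

$$U^N+\delta^N-U^*=-\rho^NU^*+\sum_{j=1}^N\rho^{N-j}\Big((1-\rho)\tau\big(F_k(x^j)-F_k(x^*)\big)+e^j\Big).$$

For $j\le N/2$, use $\|F_k\|_\infty\le1$. For larger $j$, use (B.6) and the Lipschitz bound. We obtain

$$\|U^N+\delta^N-U^*\|_\infty\le3\tau\rho^{N/2}+\tau n^5\varepsilon+B\varepsilon .$$

By (B.6) and $B\ge2$, both $\|\delta^N\|_\infty$ and $\|U^*-\tau F_k(x^N)\|_\infty$ are at most $\tau n^5\varepsilon$. Since $\tau,B\le n$,

$$\|U^N-\tau F_k(x^N)\|_\infty\le(4n+3n^6)\varepsilon\le n^7\varepsilon=\varepsilon_k. \qquad\square$$

**Lemma 9.** *After $O(n)$ setup time, a deterministic data structure storing $G$ can:*

1. *change one entry of $G$, or return one entry of $X(G)$, in $O(\log^2n)$ time;*
2. *return $M_k(X(G))$ as a list of $O(n/\Theta_k)$ entries in $O((n/\Theta_k)\log^4n)$ time, for $1\le k<K$.*

**Proof.** *Part 1.* Consider a chain $I_1,\dots,I_m$ with common temperature $\theta$. For a sequence $s$ at one of these information sets, let $\Lambda_s$ be $G_s$ plus the sum of $V(J)$ over those $J\in\mathrm{ch}(s)$ outside the chain. By (4), the numbers $Z_l=e^{V(I_l)/\theta}$ satisfy

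$$Z_l=a_lZ_{l+1}+a'_l .$$

Here $a_l=\sigma^\circ(s)e^{\Lambda_s/\theta}$ for $s=p(I_{l+1})$, and $a_m=0$. The number $a_l'$ is the sum of the same expression over the exits at $I_l$.

Compose these affine maps in a balanced binary tree to obtain $V(I_1)$. Evaluate all sums, including the sum over roots, in balanced binary trees as well. The result is a computation tree of size $O(n)$ with inputs $G_s$ and output $\Psi(G)$. Each input occurs once. Each node holds at most two numbers, which are smooth functions of its children's numbers.

A path in this tree crosses $O(\log n)$ chains and uses $O(\log n)$ nodes in each, so the height is $O(\log^2n)$. To change $G_s$, recompute its ancestors. To obtain $X(G)_s=\partial\Psi/\partial G_s$, multiply the Jacobians along the same path.

*Part 2.* Put $x=X(G)$. Only leaves with $\xi_i^z(x)>\Theta_k$ for some $i$ contribute to $M_k(x)$. Fix $i$. The numbers $\xi_i^z(x)/n$ are the leaf probabilities of the profile $(x_i,x_{-i}^\nu)$. One query from part 1 gives the reach probability $\pi(h)=\pi_c(h)x_i(h)x^\nu_{-i}(h)$ of any history under this profile.

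Order the leaves depth first, always visiting the child with more descendants first. Assign them consecutive half-open subintervals of $(0,1]$, with lengths equal to their probabilities. The interval of every relevant leaf contains a multiple of $\Theta_k/n$. It therefore suffices to locate at most $n/\Theta_k$ points.

Suppose a point lies at offset $t$ in the interval of $h_0$. Let $h_0,h_1,\dots$ be the precomputed path of first children from $h_0$. Find by binary search the last $l$ with $\pi(h_l)\ge t$. If $h_l$ is a leaf, return it. Otherwise continue at its second child with offset $t-\pi(h_{l+1})$.

Each continuation at least halves the subtree, so a point is located with $O(\log^2n)$ queries. Do this for both players, remove duplicates, and evaluate the contributions of the leaves found. □

**Proof of Theorem 2.** *Accuracy.* By Lemma 8, equation (B.5) also holds at level $0$, with $\rho=1$ and $\|e^t\|_\infty\le\varepsilon_1$. Apply (A.3) with $M=\tau_1M_0$ and $g^t=\tau_1F(x^t)+e^t$. With Lemma 6, for every $y\in\mathcal X$,

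$$\tau_1\sum_{t=1}^T\langle F(x^t),y-x^t\rangle\le D(y,x^\circ)+Tn\varepsilon_1\le2\tau_1 .$$

By (2), the gap of the average is at most $2/T$. In the original units this is $\Delta/T$.

*Time.* All calls share one copy of the data structure of Lemma 9. It stores $G$ when $\mathrm{Solve}(k,G)$ begins, and $G+U$ when that call returns $U$. Thus $G$ is never copied.

Consider one iteration. Level $0$ reads and writes all entries and traverses the game tree, which takes $O(n\log^2n)$ time. Each level $1\le k<K$ makes $N^k$ passes. Put

$$\Gamma=\sum_{k=1}^{K-1}N^k\frac n{\Theta_k}\le160\,n\,\tau_1KB\,(N/B)^K .$$

By Lemma 9, all evaluations of $M_k$ at these levels together take $O(\Gamma\log^4n)$ time and produce $O(\Gamma)$ entries.

For a call at level $k\ge1$, let $\Sigma$ be the union of the supports of all vectors $M_l$ evaluated in that call or its descendants. By induction, the vectors $U^j$, $\delta^j$ and $Y$ of the call are supported on $\Sigma$. We store them in balanced search trees. Apart from its evaluation of $M_k$ and its recursive call, each pass then takes $O((1+|\Sigma|)\log^2n)$ time, including the changes to the data structure.

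Different calls at the same level have no descendants in common, so their values of $|\Sigma|$ sum to $O(\Gamma)$. Each call makes $N$ passes. One iteration therefore takes

$$O\big((n+KN\Gamma)\log^4n\big)$$

time. The parameters satisfy

$$\ln B=O(\sqrt{\lambda\ln n}),\qquad K=O\big(1+\sqrt{(\ln n)/\lambda}\big),\qquad N/B=O(K\ln(nT))=e^{O(\lambda)} .$$

Substituting gives $n\exp(O(\sqrt{\lambda\ln n}+\lambda))$, as claimed. The exponential factor is $(nT)^{o(1)}$. Taking $T=\lceil\Delta/\epsilon\rceil$ proves the last statement. □
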